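\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\EAO}{\operatorname{EAO}}

\title{The Exact Value of Information for Privacy Filters and Odometers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A privacy filter or odometer may know only the specification of a data-release process, or also the mechanisms that were run, or also their outputs. Taylor, Vippathalla and Coon showed that each step in this hierarchy can improve performance. We determine, up to additive constants, all possible triples of optimal performances.

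For filters with horizon $N$, the optimal utilities $V_S\le V_M\le V_R$ at the three levels always satisfy
\[
(V_R-V_S)^2\le \frac{2(1+\delta)}{\delta}\,V_S\,(N-V_R).
\]
There is no further constraint, even for fixed requests and rounds that are each pure differentially private. The largest utility ratio at either step is therefore $\Theta(\min\{N,\sqrt{N/\delta}\})$ for $\delta\le1/2$. The separations are unbounded at every fixed $(\eps,\delta)$, whereas the earlier bounds diverge only as $\delta\to0$. One process exhibits them for all budgets at once.

For odometers and $\eps_0$-private rounds, we find the largest gap in expected anytime overshoot at either step up to an additive constant. It is linear in $N$. The earlier bound for bounded losses was $\Omega(\sqrt N)$.
\end{abstract}

\tableofcontents

\section{Introduction}

A database that answers many requests under differential privacy (DP) needs a procedure to supervise the total privacy loss. A filter chooses when to stop answering. An odometer publishes an upper bound on the loss as it grows. Both can be designed to observe more or less of the interaction.

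Taylor, Vippathalla and Coon \cite{TVC} organise these designs into three levels. A \emph{spec-level} procedure knows only the release rules. A \emph{mechanism-level} procedure also sees which mechanisms the rules select. A \emph{realisation-level} procedure also sees the requests and outputs. For each step of the hierarchy, they construct processes on which the better-informed procedure wins by an arbitrarily large margin.

Their theorems leave the true size of the margin open. The two filter separations become unbounded only as $\delta\to0$. The first odometer separation uses per-round losses that tend to infinity. None of the four comes with a converse. We therefore ask: \emph{at a given privacy budget, which combinations of performance can occur across the three levels?}

We answer this question for the performance measures of \cite{TVC}. For filters, the answer is one quadratic inequality, which does not involve $\eps$. For odometers, the only constraint beyond monotonicity is a ceiling set by randomised response. In both cases the entire gap can be placed at either step, or divided between the steps in any proportion.

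\subsection{Our Contributions}

\paragraph{A limit on the value of information for filters.}
We give an explicit spec-level filter that competes with every valid filter on every process (Theorem~\ref{thm:converse}). It needs to know only $N$, $\delta$ and the utility of its competitor.

\paragraph{The complete utility region.}
Every triple allowed by this limit is attained up to an additive constant (Theorem~\ref{thm:region}). The construction uses databases in $\{0,1\}^n$, fixed requests and $\eps_0$-DP rounds, for any $\eps_0>0$. It gives the optimal separation at both steps (Corollary~\ref{cor:ratio}).

\paragraph{The complete precision region.}
For odometers on processes with $\eps_0$-DP rounds, we determine the attainable triples up to an explicit additive constant (Theorem~\ref{thm:odometer}). We also find the leading constant of the mechanism-to-realisation gap when there are only two databases (Proposition~\ref{prop:two}).

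\paragraph{Separation on a single process.}
On one fixed process, and for every $(\eps,\delta)$, spec-level utility stays bounded as $N\to\infty$, while the other two utilities grow as $N^{1/4}$ and $N^{1/2}$ (Theorem~\ref{thm:single}). The exponent $1/2$ cannot be increased.

\subsection{Quantitative Summary and Proof Ideas}

Table~\ref{tab:summary} compares our results with Theorems 3.2, 3.3, 3.6 and 3.7 of \cite{TVC}.

\begin{table}[ht]
\centering\small
\caption{Filter entries are utility ratios for $\delta\le1/2$. For \cite{TVC}, we bound the ratio that their theorems certify over all choices of their parameter. Odometer entries give the overshoot at the lower level when it is $O(1)$ at the higher level. The constants $\kappa,v,\Delta>0$ depend only on $\eps_0$.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Separation & \cite{TVC} & This paper (tight)\\
\midrule
Filter, spec to mechanism & $O(1/(\delta\log(1/\delta)))$ & $\Theta(\min\{N,\sqrt{N/\delta}\})$\\
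Filter, mechanism to realisation & $O(\delta^{-1/2})$ & $\Theta(\min\{N,\sqrt{N/\delta}\})$\\
\midrule
Odometer, spec to mechanism & &\\
\quad loss up to $i$ in round $i$ & $\Omega(N^{3/2})$ & $\Theta(N^2)$\\
\quad bounded loss & none & $\kappa N+\Phi^{-1}(1-\delta)\sqrt{vN}\pm O(1)$\\
Odometer, mechanism to realisation & &\\
\quad bounded loss & $\Omega(\sqrt N)$ & $\kappa N+\Phi^{-1}(1-\delta)\sqrt{vN}\pm O(1)$\\
\quad bounded loss, two databases & $\Omega(\sqrt N)$ & $\Delta N\pm O(\sqrt N)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Proof ideas for filters.}
If a valid filter reaches round $t$ with probability above $\delta$, then the first $t$ outputs cannot distinguish neighbours perfectly. High utility therefore bounds the average distinguishing advantage over $t\le N$. A spec-level filter exploits this by either releasing nothing or stopping uniformly in a final window of rounds.

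For the matching construction, the process emits fair coins for a random time and then starts to leak. An informed filter stops when the leak starts. An uninformed filter must be valid for a whole family of starting-time laws, chosen so that the window rule is essentially its best response. To hide the starting time from the mechanism level, we mask it with a statistic of the database, as in a one-time pad. A noisy release of that statistic removes the mask at the realisation level.

\paragraph{Proof ideas for odometers.}
An odometer that cannot tell a leaking run from a harmless one must report the leaking run's loss on both. Conversely, a reflection argument shows that randomised response has the largest probability of reaching any positive multiple of $\eps_0$.

\subsection{Related Work}

Filters and odometers originate with Rogers, Roth, Ullman and Vadhan \cite{RRUV}. Sharper mechanism-level procedures were given by Feldman and Zrnic \cite{FZ} and Whitehouse et al.\ \cite{WRRW}. Regehr et al.\ \cite{Regehr} and Tran et al.\ \cite{Tran} study when exact accounting stays valid under adaptive choice. These works concern procedures driven by the privacy characteristics of the selected mechanisms.

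Output-dependent guarantees appear in the ex-post privacy of Ligett et al.\ \cite{Ligett}. Pan \cite{Pan} builds a filter and an odometer from realised losses, and Taylor, Vippathalla and Coon \cite{TVCfilter} give a realisation-level filter for approximate DP.

The closest work is \cite{TVC}, and we know of no earlier improvement of its separations. We take from it the model and both performance measures. We also reuse three of its devices: safe rounds followed by announced unsafe rounds, running to the horizon with probability $\delta$, and encoding an output in the identity of the next mechanism.

Describing the full set of values attainable by differently informed players follows the prophet regions of Hill and Kertz \cite{HK}. Data-independent random stopping is used for private selection by Liu and Talwar \cite{LT}. Our odometer ceiling combines the classical reflection principle with the extremality of randomised response, due to Kairouz, Oh and Viswanath \cite{KOV}.

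\section{Filters and Odometers under Information Constraints}

\subsection{Interaction Model}

We use the model of \cite{TVC}. Databases carry a symmetric neighbouring relation $\sim$. A mechanism is a map from databases to output distributions. In round $t$, the analyst picks a request $R_t$ from the past transcript, using a possibly randomised strategy $\mathcal A$. A release rule, fixed in advance, maps $(R^t,Y^{t-1})$ to a mechanism $M_t$. This is run on the database $x$ with fresh randomness to give $Y_t$. The sequence of rules is the \emph{process}, and $P_x$ denotes the law of the interaction. The cumulative privacy loss is
\[
L^{(t)}(x,x')=\sum_{i\le t}\log\frac{dM_i(x)}{dM_i(x')}(Y_i).
\]
A process is \emph{$\eps_0$-bounded} if every mechanism it can select is $(\eps_0,0)$-DP. It has \emph{fixed requests} if only one request is allowed in each round.

Our main constructions use $\{0,1\}^n$ or the set $\{0,1\}^+$ of non-empty bit strings. In both, neighbours have equal length and differ in one position. Thus the length is public, and neighbours have opposite parity.

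\subsection{Information Levels}

At time $t$, a procedure of level $S$ knows only the process and its own parameters. At level $M$ it also knows $M^t$. At level $R$ it further knows $(R^t,Y^{t-1})$ if it is a filter, and $(R^t,Y^t)$ if it is an odometer.

We let each level include the levels below it, whereas \cite{TVC} assigns a procedure only to its lowest level. Our separations hold under either convention, because a procedure that outperforms every lower-level procedure does not belong to a lower level.

\subsection{Validity}

A filter with horizon $N$ chooses the number $T\in\{0,\dots,N\}$ of released outputs. It decides whether $T\ge t$ from its information at time $t$ and independent randomness $Z$. Write
\[
D_\eps(P,Q)=\sup_{\mathcal S}\bigl(P(\mathcal S)-e^\eps Q(\mathcal S)\bigr).
\]
The filter is \emph{$(\eps,\delta)$-valid} if the laws of $(R^T,Y^T)$ under $x$ and $x'$ have $D_\eps\le\delta$ for all $x\sim x'$ and $\mathcal A$.

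An odometer reports a number $\mathcal O^t$ determined by its information at time $t$. It is \emph{$\delta$-valid} if $P_x(\exists t\ge0: L^{(t)}(x,x')>\mathcal O^t)\le\delta$ for all $x\sim x'$ and $\mathcal A$.

Throughout, $\eps\ge0$, $\eps_0>0$, $\delta\in(0,1)$, and $N\ge1$ is an integer.

\section{Exact Value of Information}

\subsection{Utility of Privacy Filters}

The utility measure of \cite{TVC} is the mean of $T$ after its top $\delta$-quantile is discarded. With $Q_T$ the quantile function, put
\[
u_\delta(T)=\frac1{1-\delta}\int_0^{1-\delta}Q_T(y)\,dy
=\frac1{1-\delta}\sum_{t\ge1}\bigl(P(T\ge t)-\delta\bigr)_+ .
\]
The utility $U_\delta(T)$ is the infimum of $u_\delta(T)$ over databases and request strategies. For $\ell\in\{S,M,R\}$, let $V_\ell=V_\ell(N)$ be the supremum of $U_\delta$ over $(\eps,\delta)$-valid filters of level $\ell$ and horizon $N$. Define
\[
\mathcal R_{N,\delta}=\Bigl\{(s,m,r):\ 0\le s\le m\le r\le N,\quad
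(r-s)^2\le\frac{2(1+\delta)}{\delta}\,s\,(N-r)\Bigr\}.
\]

\begin{theorem}[Limit on the value of information]\label{thm:converse}
For every process, $(V_S,V_M,V_R)\in\mathcal R_{N,\delta}$.
\end{theorem}

\begin{theorem}[Every permitted triple occurs]\label{thm:region}
There is a constant $c=c(\eps,\eps_0)$ with the following property. For all $\delta$, $N$ and $(s,m,r)\in\mathcal R_{N,\delta}$, there is an $\eps_0$-bounded process with fixed requests on some $\{0,1\}^n$ such that
\[
\max\bigl\{|V_S(N')-s|,\ |V_M(N')-m|,\ |V_R(N')-r|\bigr\}\le\frac{c}{1-\delta}
\qquad\text{for every }N'\ge N .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:converse} and~\ref{app:region}. After division by $N$, the set of attainable triples converges to exactly $\mathcal R_{1,\delta}$. In particular, the coefficient $2(1+\delta)/\delta$ is optimal for every budget. Since $N'$ is arbitrary, a less-informed filter cannot close the gap by using a longer horizon.

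\begin{corollary}[Optimal separation at each step]\label{cor:ratio}
Let $\delta\le1/2$. The supremum over processes of each of
\[
\frac{1+V_M}{1+V_S},\qquad\frac{1+V_R}{1+V_M},\qquad\frac{1+V_R}{1+V_S}
\]
is $\Theta(\min\{N,\sqrt{N/\delta}\})$. The same holds over $\eps_0$-bounded processes. The implied constants depend only on $\eps$ and $\eps_0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:converse} gives $V_R\le V_S+2\sqrt{V_SN/\delta}$. Since $2\sqrt{V_S}\le1+V_S$ and $V_R\le N$, each ratio lies between $1$ and $1+\min\{N,\sqrt{N/\delta}\}$. For the lower bounds, apply Theorem~\ref{thm:region} with $s=1$, $r=1+\min\{(N-1)/2,\sqrt{(N-1)/\delta}\}$ and $m\in\{s,r\}$.
\end{proof}

\subsection{Precision of Privacy Odometers}

Precision is measured in \cite{TVC} by the expected anytime overshoot
\[
\EAO_N(\mathcal O)=\sup_{x\sim x',\,\mathcal A}\E_x\max_{1\le t\le N}\bigl(\mathcal O^t-L^{(t)}(x,x')\bigr)_+ .
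\]
Let $E_\ell(N)$ be its infimum over $\delta$-valid odometers of level $\ell$. Lower bounds on $E_\ell(N)$ thus cover odometers tuned to $N$.

Let $(W_t)$ be the loss of repeated randomised response. It starts at $0$ and has independent steps, equal to $\eps_0$ with probability $e^{\eps_0}/(1+e^{\eps_0})$ and to $-\eps_0$ otherwise. Define
\[
\Gamma(N)=\min\Bigl\{a\in\{\eps_0,2\eps_0,\dots\}:\ P\bigl(\max_{0\le t\le N}W_t\ge a\bigr)\le\delta\Bigr\}.
\]
Then $\Gamma(0)=\eps_0$, and each increment of $\Gamma$ is $0$ or $\eps_0$. For fixed $\eps_0$ and $\delta$, Lemma~\ref{lem:reflection} gives
\begin{equation}\label{eq:gamma}
\Gamma(N)=\kappa N+\Phi^{-1}(1-\delta)\sqrt{vN}+O(1),
\qquad \kappa=\eps_0\tanh\frac{\eps_0}2,\quad v=\frac{\eps_0^2}{\cosh^2(\eps_0/2)},
\end{equation}
where $\Phi$ is the standard normal distribution function.

\begin{theorem}[The precision region]\label{thm:odometer}
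\leavevmode
\begin{enumerate}
\item[(i)] Every $\eps_0$-bounded process satisfies $0\le E_R(N)\le E_M(N)\le E_S(N)\le\Gamma(N)+1$.
\item[(ii)] Let $n_R\le n_M\le n_S$ belong to $\{0,1,\dots,\infty\}$. There is an $\eps_0$-bounded process with fixed requests on $\{0,1\}^+$ such that, for all $N$, $\delta$ and $\ell$,
\[
\bigl|E_\ell(N)-\Gamma(\min\{n_\ell,N\})\bigr|\le2+2\eps_0 .
\]
If $n_\ell=0$, a single odometer of level $\ell$ is valid and has $\EAO_N\le2+2\eps_0$ for all $N$ and $\delta$.
\end{enumerate}
\end{theorem}

Hence every ordered triple in $[0,\Gamma(N)]$ is attained to within $2+3\eps_0$. The choices $(n_S,n_M,n_R)=(\infty,0,0)$ and $(\infty,\infty,0)$ place the full gap \eqref{eq:gamma} at the first and second step, respectively.

The $\Omega(\sqrt N)$ separation of \cite{TVC} uses only two databases. The optimal gap is linear there too. Let $\Delta$ be the supremum of $\KL(P\|Q)-\KL(Q\|P)$ over pairs with $|\log(dP/dQ)|\le\eps_0$.

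\begin{proposition}[Two databases]\label{prop:two}
We have $\Delta>0$. Fix $\delta<1/2$. Every $\eps_0$-bounded process on two neighbouring databases has $E_R(N)\le2$ and $E_M(N)\le\Delta N+O(\sqrt N)$. One such process, with fixed requests and a random mechanism sequence, has $E_M(N)\ge\Delta N-O(\sqrt N)$.
\end{proposition}

These results are proved in Appendices~\ref{app:odometer} and~\ref{app:two}. Remark~\ref{rem:growing} treats growing per-round losses.

\section{Beyond a Fixed Horizon and Budget}

The process in Theorem~\ref{thm:region} depends on $N$ and on the budget. Unbounded separations need neither dependence.

\begin{theorem}[One process for all horizons and budgets]\label{thm:single}
Fix $\eps_0>0$ and $\beta\in[0,1/2]$. There is an $\eps_0$-bounded process with fixed requests on $\{0,1\}^+$ such that, for every $\eps\ge0$ and $\delta\in(0,1)$, as $N\to\infty$,
\[
V_S(N)=O(1),\qquad V_M(N)=\Theta(N^\beta),\qquad V_R(N)=\Theta(\sqrt N).
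\]
\end{theorem}

The proof is in Appendix~\ref{app:single}. With $\beta=1/4$, both ratios diverge on the same process. With $\beta=1/2$ or $\beta=0$, the supremum of utility over all horizons changes from finite to infinite at the first or second step. The rate $\sqrt N$ is optimal, because Theorem~\ref{thm:converse} gives $V_R=O(\sqrt N)$ whenever $V_S$ is bounded.

\section{Discussion and Open Problems}

The utility region shows two ways for information to have little value. If the best informed filter has utility $N-o(\delta N)$, a spec-level filter has utility $N-o(N)$. If the informed utility is a constant fraction of $N$, the gain is at most a factor $O(1/\delta)$. At fixed $\delta$, unbounded ratios therefore require $V_R=o(N)$. In our examples of this kind, some databases derive their utility from rare long runs. The shape of the region is specific to the $\delta$-clipped mean.

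Three questions remain. First, our mechanism-to-realisation filter separation uses many databases, and we do not know the region for two. Second, Theorems~\ref{thm:odometer}(ii) and~\ref{thm:single} use the public length of the database, and we have not determined their analogues for connected neighbouring relations. Theorem~\ref{thm:region} and Proposition~\ref{prop:two} do not use public lengths. Third, our procedures are optimal in the worst case over processes. Finding the best procedure for a given process, as asked in \cite{TVC}, is not resolved here.

\appendix

\section{Supporting Results}

\subsection{Survival and Thinning}

For given $x\sim x'$ and $\mathcal A$, let $d_t$ be the divergence $D_\eps$ between the laws of the unstopped transcript $(R^t,Y^t)$ under $x$ and $x'$.

\begin{lemma}\label{lem:survival}
Every $(\eps,\delta)$-valid filter satisfies $(P_x(T\ge t)-\delta)_+\le1-d_t$.
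\end{lemma}

\begin{proof}
Let $\mathcal S$ be an event of the first $t$ rounds. Then $\mathcal S\cap\{T\ge t\}$ is an event of the stopped transcript, so
\[
P_x(\mathcal S)\le P_x(\mathcal S,T\ge t)+P_x(T<t)\le e^\eps P_{x'}(\mathcal S)+\delta+1-P_x(T\ge t).
\]
Combine this with $d_t\le1$.
\end{proof}

To \emph{thin} $T\le N$ by $\eta\ge0$ is to keep it with probability $\delta/(\delta+\eta)$ and otherwise replace it by $0$, independently of everything else. By convexity of $D_\eps$, this turns an $(\eps,\delta+\eta)$-valid filter into an $(\eps,\delta)$-valid filter of the same level. Each survival probability falls by at most $\eta/\delta$. Hence utility falls by at most $N\eta/(\delta(1-\delta))$.

\subsection{The Window Rule and Its Optimality}

Put $\lambda=(1+\delta)/(2\delta)$. For real $0<r<H$ and $w\in[0,1)$, set
\[
D=\lambda(H-r),\qquad F(w)=rw-\frac{Dw^2}{1-w},\qquad \Psi_H(r)=\bigl(\sqrt{r+D}-\sqrt D\bigr)^2 .
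\]
We have $F(w)=r+2D-(r+D)(1-w)-D/(1-w)$. So $F$ has maximum $\Psi_H(r)$, attained at $1-w=\sqrt{D/(r+D)}$. Direct integration gives
\begin{equation}\label{eq:integral}
\int_\delta^{\delta+(1-\delta)w}\Bigl(H-\frac{y(H-r)}{\delta(1-w)}\Bigr)dy=(1-\delta)F(w).
\end{equation}

\begin{lemma}[Window rule]\label{lem:window}
There are $q\in(\delta,1)$ and $\omega\in(0,H]$ with
\begin{equation}\label{eq:budget}
q\Bigl(\delta+(1-\delta)\frac{H-r}{\omega}\Bigr)=\delta
\end{equation}
for which the following holds. Let $\xi$ be uniform on $[H-\omega,H]$. Independently of $\xi$, set $T^\circ=\lceil\xi\rceil$ with probability $q$ and $T^\circ=0$ otherwise. Then $u_\delta(T^\circ)\ge\Psi_H(r)$.
\end{lemma}

\begin{proof}
Let $w$ maximise $F$. Take $q=\delta+(1-\delta)w$ and $\omega=q(H-r)/(\delta(1-w))$, which satisfy \eqref{eq:budget}. Since $1/(1-w)=\sqrt{1+r/D}\le1+r/(2D)$,
\[
\omega=\frac{H-r}{\delta}\Bigl(\frac1{1-w}-1+\delta\Bigr)\le H-r+\frac r{1+\delta}\le H .
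\]
For $y\in(\delta,q)$ we have $Q_{T^\circ}(1-y)\ge H-y\omega/q$. Now apply \eqref{eq:integral}.
\end{proof}

For $j=1,\dots,\lfloor r\rfloor+1$, define a law $\nu_j$ on the non-negative integers by
\begin{equation}\label{eq:laws}
\pi_j=\frac{H-r}{H-\min\{j,r\}},\qquad
\nu_j=\delta\,\langle0\rangle+(1-\delta)\bigl(\pi_j\langle j\rangle+(1-\pi_j)\langle\lceil H\rceil\rangle\bigr),
\end{equation}
where $\langle i\rangle$ is the point mass at $i$.

\begin{lemma}\label{lem:laws}
In each statement, $\sigma$ is independent of the other variables.
\begin{enumerate}
\item[(i)] If the law of $\sigma$ is a mixture of the $\nu_j$, then $P(\sigma=0)=\delta$ and
\[
\E[\min\{\sigma,H\}\mid\sigma>0]\ge r,\qquad \E[\sigma\mid\sigma>0]\le r+1,\qquad P(T^\circ-1>\sigma)\le\delta .
\]
\item[(ii)] Let $T'\ge0$ be integer-valued. If $P(T'>\sigma)\le\delta$ for $\sigma\sim\nu_j$ and every $j$, then $u_\delta(T')\le\Psi_H(r)+1$.
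\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two expectation bounds follow from $\pi_j\min\{j,r\}+(1-\pi_j)H=r$. The event $T^\circ-1>\sigma$ requires $T^\circ\ne0$ and $\xi>\sigma$. Also
\[
P(\xi>\sigma\mid\sigma>0)\le\E[(H-\sigma)_+\mid\sigma>0]/\omega\le(H-r)/\omega .
\]
The last bound now follows from \eqref{eq:budget}.

(ii) Write $S(j)=P(T'>j)$, so that $(1-\delta)u_\delta(T')=\sum_{j\ge0}(S(j)-\delta)_+$. The term $j=0$ is at most $1-\delta$. We may assume $S(0)=\delta+(1-\delta)w$ with $w>0$. The hypothesis gives $\delta S(0)+(1-\delta)\pi_jS(j)\le\delta$, that is,
\[
S(j)\le\delta(1-w)/\pi_j\qquad(1\le j\le\lfloor r\rfloor+1).
\]
If $w=1$, all terms with $j\ge1$ vanish, so suppose $w<1$. As $\pi_{\lfloor r\rfloor+1}=1$ and $S$ is non-increasing, $S(j)\le\delta$ for all $j>r$. For $y>\delta$, any $j\ge1$ with $S(j)>y$ therefore satisfies $j\le r$ and $j<H-y(H-r)/(\delta(1-w))$. Counting these $j$ gives
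\[
\sum_{j\ge1}(S(j)-\delta)_+\le\int_\delta^{S(0)}\Bigl(H-\frac{y(H-r)}{\delta(1-w)}\Bigr)_+dy .
\]
The integrand is positive on an initial interval ending at $\delta+(1-\delta)w'$, for some $w'\in[0,w]$. On that interval, replacing $w$ by $w'$ can only increase it. By \eqref{eq:integral}, the integral is at most $(1-\delta)F(w')\le(1-\delta)\Psi_H(r)$.
\end{proof}

\subsection{Countdown Processes}

A \emph{noisy parity} is a bit that equals the parity of the database with probability $e^{\eps_0}/(1+e^{\eps_0})$. Let $P$ and $Q$ be the laws of $k$ independent noisy parities under two neighbours. With $\rho=1/\cosh(\eps_0/2)<1$,
\[
1-D_\eps(P,Q)=\sum_y\min\{P(y),e^\eps Q(y)\}\le e^{\eps/2}\sum_y\sqrt{P(y)Q(y)}=e^{\eps/2}\rho^k .
\]
Let $G$ be an integer variable, independent of everything else, with $P(G\ge k)=\min\{1,e^{\eps/2}\rho^k\}$ for $k\ge0$. Its mean $g$ is finite and depends only on $\eps$ and $\eps_0$. We have shown that
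\begin{equation}\label{eq:test}
D_\eps(P,Q)\ge P(G<k).
\end{equation}
For a stopping time $T$, write $T'=(T-1-G)_+$. Since $T'\le T$ and $\E(T-T')\le1+g$,
\begin{equation}\label{eq:shift}
u_\delta(T)\le u_\delta(T')+\frac{1+g}{1-\delta}.
\end{equation}

A \emph{countdown process} has fixed requests and the following form. Round $1$ releases a \emph{header}, which contains a variable $C$ that is uniform on $[0,1)$ under every database. A function $\sigma(x,c)$ with values in $\{0,1,\dots,\infty\}$ is fixed in advance. On input $x$, the mechanism of round $i+1$ releases a fair bit if $i\le\sigma(x,C)$, and a noisy parity otherwise. It also releases a constant \emph{tag}, which the release rule computes from the header.

These later mechanisms are $\eps_0$-DP, since each bit value has probability between $1/(1+e^{\eps_0})$ and $e^{\eps_0}/(1+e^{\eps_0})$. Each evaluates $\sigma$ on its own input, so it is determined by $i$, $C$ and the tag. A mechanism-level filter can read the tag from $M_2$.

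\begin{lemma}\label{lem:countdown}
Let $x\sim x'$ and $\eta=P(\sigma(x,C)\ne\sigma(x',C))$. Let $\eta'$ be the total variation distance between the two headers. Let $d$ be the divergence $D_\eps$ between the transcripts stopped at $T$.
\begin{enumerate}
\item[(i)] If $T$ is a function of the header and $Z$, then $d\le P_x(T-1>\sigma(x,C))+\eta+\eta'$.
\item[(ii)] If $T$ is a function of $(C,Z)$, then $d\ge P(T'>\sigma(x,C))-(1+e^\eps)\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Couple the headers maximally, and share $Z$ and the fair bits. The stopped transcripts agree if the headers agree, the two values of $\sigma$ agree, and $T-1\le\sigma(x,C)$. Finally, $D_\eps$ is at most total variation distance.

(ii) Put $k=T-1-\sigma(x,C)$. Consider the event that $k\ge1$ and the last $k$ released bits lie in the set attaining $D_\eps$ in \eqref{eq:test}. It is an event of the stopped transcript. Condition on $(C,Z)$, whose law does not depend on the database. If the values of $\sigma$ agree, the event's probability under $x$, minus $e^\eps$ times its probability under $x'$, is at least $P(G<k)$. Otherwise this difference is at least $-e^\eps\ge P(G<k)-(1+e^\eps)$. Average over $(C,Z)$.
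\end{proof}

\subsection{Running Extremes of the Privacy Loss}

In an $\eps_0$-bounded process, $e^{-L^{(t)}}$ is a non-negative $P_x$-martingale starting at $1$. The maximal inequality gives $P_x(\sup_t(-L^{(t)})>a)\le e^{-a}$, and hence
\begin{equation}\label{eq:ville}
\E_x\sup_{t\ge0}\bigl(-L^{(t)}\bigr)\le1 .
\end{equation}

\begin{lemma}\label{lem:reflection}
For every $\eps_0$-bounded process and every positive multiple $a$ of $\eps_0$,
\[
P_x\bigl(\max_{t\le N}L^{(t)}\ge a\bigr)\le P\bigl(\max_{t\le N}W_t\ge a\bigr).
\]
Moreover, \eqref{eq:gamma} holds.
\end{lemma}

\begin{proof}
Define
\[
\varphi(l)=\frac{(1-e^{a-\eps_0-l})_+-e^{-\eps_0}(1-e^{a+\eps_0-l})_+}{1-e^{-\eps_0}},\qquad f_k(l)=\E\,\varphi(l+W_k).
\]
Then $\varphi(l)=0$ for $l\le a-\eps_0$, $\varphi(a)=1$, and $\varphi(l)=1+e^{a-l}$ for $l\ge a+\eps_0$. As $P(W_k=-y)=e^{-y}P(W_k=y)$, it follows that $f_k(a)=1$. Collecting terms,
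\[
f_k(l)=\sum_{i\in\mathbb Z}\frac{P(W_k=(i-1)\eps_0)-e^{-\eps_0}P(W_k=(i+1)\eps_0)}{1-e^{-\eps_0}}\,\bigl(1-e^{a-i\eps_0-l}\bigr)_+ .
\]
For fixed $k$, the probability $P(W_k=j\eps_0)$ is proportional to $\binom{k}{(k+j)/2}e^{j\eps_0/2}$. Binomial coefficients decrease away from the centre, so the coefficients with $i\ge0$ are non-negative. The terms with $i<0$ vanish for $l\le a+\eps_0$. On that half-line, $f_k$ is therefore non-negative, non-decreasing, and convex as a function of $e^{-l}$.

Given the past and the next request, the exponential of minus the next loss increment has mean $1$ and lies in $[e^{-\eps_0},e^{\eps_0}]$. Among such variables, the expectation of a convex function is maximised by the law on the endpoints, which is that of $e^{-W_1}$. So, whenever $L^{(t-1)}<a$,
\[
\E_x\bigl[f_{N-t}(L^{(t)})\mid\text{past}\bigr]\le f_{N-t+1}(L^{(t-1)}).
\]
Stop this supermartingale at time $N$, or earlier if the loss reaches $a$. On reaching $a$, the loss lies in $[a,a+\eps_0]$, where $f_k\ge1$. The probability of reaching $a$ is therefore at most $f_N(0)$.

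For $W$ itself, the stopped process is a martingale whose final value is exactly the indicator of reaching $a$. This proves the comparison and also gives
\[
P\bigl(\max_{t\le N}W_t\ge a\bigr)=f_N(0)=P(W_N\ge a)+\E\bigl[e^{a-W_N};\,W_N>a\bigr].
\]
The last term is $O(N^{-1/2})$, because all atoms of $W_N$ have mass $O(N^{-1/2})$. The steps have mean $\kappa$ and variance $v$. By the Berry--Esseen theorem, the probability equals $1-\Phi((a-\kappa N)/\sqrt{vN})+O(N^{-1/2})$, uniformly in $a$. Inverting at level $\delta$ gives \eqref{eq:gamma}.
\end{proof}

\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

The ordering $0\le V_S\le V_M\le V_R\le N$ is immediate, and we may assume $V_R>0$. Fix $r\in(0,V_R)$ and a valid filter $T$ with $U_\delta(T)\ge r$. We show that the window rule $T^\circ$ with $H=N$ is valid.

Fix $x\sim x'$ and $\mathcal A$, and put $a_t=(P_x(T\ge t)-\delta)_+/(1-\delta)$. Then $a_t\in[0,1]$ and $\sum_{t=1}^Na_t\ge r$. Lemma~\ref{lem:survival} gives $d_t\le\delta+(1-\delta)(1-a_t)$.

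The variable $T^\circ$ is independent of the interaction. Its positive values have total mass $q$, and each has mass at most $q/\omega$. By \eqref{eq:budget}, the divergence of its stopped transcript is at most
\[
\sum_{t=1}^NP(T^\circ=t)\,d_t\le\delta q+(1-\delta)\frac q\omega\sum_{t=1}^N(1-a_t)\le\delta q+(1-\delta)\frac q\omega(N-r)=\delta .
\]
Thus $V_S\ge\Psi_N(r)$ by Lemma~\ref{lem:window}. Let $r\uparrow V_R$. With $D=\lambda(N-V_R)$, we obtain $\sqrt{V_S}+\sqrt D\ge\sqrt{V_R+D}$. Squaring gives $V_R-V_S\le2\sqrt{V_SD}$, which is the required inequality. \qed

\subsection{Proof of Theorem~\ref{thm:region}}\label{app:region}

Suppose first that $0<s<r$. Set $H=r+(r-s)^2/(4\lambda s)$. Then $r<H\le N$ and $\Psi_H(r)=s$. There are at most $N$ laws $\nu_j$ in \eqref{eq:laws}, all supported on $\{0,\dots,N\}$.

\paragraph{Construction.}
Define laws $\nu^z$ for $z\in\mathbb R$ as follows. Put $\nu^z=\nu_j$ on $[2j-2,2j-1]$, interpolate linearly between consecutive intervals, and extend constantly at both ends. Let $F_z$ be the distribution function of $\nu^z$, and set
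\[
\tau(z,c)=\min\{i\ge0:\ (c+z)\bmod1<F_z(i)\}.
\]
For uniform $C$, the variable $\tau(z,C)$ has law $\nu^z$. The set $\{c:\tau(z,c)\le i\}$ is the arc $[-z,F_z(i)-z)$ modulo $1$, and $F_z(i)$ is $1$-Lipschitz in $z$. A union bound over $i<N$ gives
\begin{equation}\label{eq:lipschitz}
P\bigl(\tau(z,C)\ne\tau(z',C)\bigr)\le3N|z-z'| .
\end{equation}

Take a large integer $J\ge\eps_0^{-2}$ and a parameter $\theta\in[0,1]$. On $\{0,1\}^{2NJ}$, put $z(x)=J^{-1}\sum_ix_i$. We use the countdown process with $\sigma(x,c)=\tau(z(x),c)$. Its header consists of three independent variables:
\[
C,\qquad \hat z=z(x)+\operatorname{Laplace}(J^{-1/2}),\qquad I\sim\operatorname{Bernoulli}(\theta).
\]
The tag is $\hat\sigma=\tau(\hat z,C)$ if $I=1$, and is blank otherwise.

Neighbours have $|z(x)-z(x')|=1/J$. Hence the header is $J^{-1/2}$-DP, and the process is $\eps_0$-bounded. In Lemma~\ref{lem:countdown} we have $\eta\le3N/J$ and $\eta'\le J^{-1/2}$. Also $P_x(\hat\sigma\ne\sigma(x,C))\le3NJ^{-1/2}$ by \eqref{eq:lipschitz}. Below, $o(1)$ refers to $J\to\infty$. It is uniform in $\theta$, the databases and the filter of horizon $N$.

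\paragraph{Lower bounds.}
By Lemmas~\ref{lem:laws}(i) and~\ref{lem:countdown}(i), the window rule is $(\eps,\delta+o(1))$-valid. It has horizon $\lceil H\rceil\le N$. Thinning gives $V_S\ge s-o(1)$.

Next, let $T=N$ if $\hat\sigma=0$, and $T=\min\{\hat\sigma+1,N\}$ otherwise. This filter has level $R$, and has level $M$ when $\theta=1$. Since $C$ and $\hat z$ are independent, the law of $\hat\sigma$ is a mixture of the $\nu_j$. Therefore
\[
P_x\bigl(T-1>\sigma(x,C)\bigr)\le P_x(\hat\sigma=0)+P_x\bigl(\hat\sigma\ne\sigma(x,C)\bigr)=\delta+o(1).
\]
For $1\le t\le N$ we have $P_x(T\ge t)=\delta+(1-\delta)P_x(\hat\sigma+1\ge t\mid\hat\sigma>0)$. It follows that
\[
u_\delta(T)=\E_x[\min\{\hat\sigma+1,N\}\mid\hat\sigma>0]\ge r .
\]
Lemma~\ref{lem:countdown}(i) and thinning give $V_R\ge r-o(1)$ for every $\theta$, and $V_M\ge r-o(1)$ for $\theta=1$.

\paragraph{Upper bound at level $R$.}
Apply Lemma~\ref{lem:countdown}(ii) to the constant stopping time $t$ and any neighbouring pair. It gives $1-d_t\le P(\sigma(x,C)+G+1\ge t)+o(1)$. Sum over $t\le N$ and use Lemmas~\ref{lem:survival} and~\ref{lem:laws}(i):
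\[
V_R\le r+1+\frac{1+g}{1-\delta}+o(1).
\]

\paragraph{Upper bound without the tag.}
Let $T$ be valid. Suppose that it has level $S$, or that it has level $M$ and $\theta=0$. In both cases $T$ is a function of $(C,Z)$, and its law is the same under every database.

Fix $j$. For $k=0,\dots,J-1$, choose $x_k$ with $z(x_k)=2j-2+k/J$. Lemma~\ref{lem:countdown}(ii), applied to $x_k$ and any neighbour, gives
\[
P\bigl(T'>\sigma(x_k,C)\bigr)\le\delta+o(1).
\]
For each fixed $c$, the $J$ points $(c+z(x_k))\bmod1$ are equally spaced, and $\nu^{z(x_k)}=\nu_j$. So the fraction of $k$ with $\sigma(x_k,c)\le i$ is at least $\nu_j(\{0,\dots,i\})-1/J$, for every $i$. Average over $k$ with $(C,Z,G)$ held fixed. We obtain $P(T'>\sigma)\le\delta+o(1)$ for $\sigma\sim\nu_j$ \emph{independent} of $T'$.

This holds for every $j$. Thin $T'$, and apply Lemma~\ref{lem:laws}(ii) and \eqref{eq:shift}:
\[
U_\delta(T)\le s+1+\frac{1+g}{1-\delta}+o(1).
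\]

\paragraph{Intermediate values.}
Fix $J$ so that the $o(1)$ terms in these utility bounds are at most $1$. Put $b=2+(1+g)/(1-\delta)$. For every $\theta$ we have $|V_S-s|\le b$ and $|V_R-r|\le b$. Also $V_M\le s+b$ at $\theta=0$, and $V_M\ge r-b$ at $\theta=1$.

The value $V_M$ is continuous in $\theta$. Indeed, replacing $\theta$ by $\theta'$ changes only the first mechanism, which is not random. It moves the law of the interaction by at most $|\theta-\theta'|$ in total variation. A valid decision rule thus remains $(\eps,\delta+(1+e^\eps)|\theta-\theta'|)$-valid, and its utility changes by at most $N|\theta-\theta'|/(1-\delta)$. Thinning proves continuity. Since $s\le m\le r$, the intermediate value theorem gives a $\theta$ with $|V_M-m|\le b$.

\paragraph{Longer horizons and boundary cases.}
Let $T$ be valid with horizon $N'\ge N$. Then $\min\{T,N\}$ is valid by post-processing. All bits after round $N+1$ are noisy parities on every database, so \eqref{eq:test} gives $1-d_t\le P(G\ge t-1-N)$ for $t>N$. By Lemma~\ref{lem:survival}, truncation loses at most $(1+g)/(1-\delta)$ in utility.

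Finally, $s=0$ forces $r=0$, so the remaining points of $\mathcal R_{N,\delta}$ have $s=m=r$. They are limits of points with $0<s<r$, and approximating them costs at most $1$ more. Hence $c=2g+5$ suffices. \qed

\subsection{Proof of Theorem~\ref{thm:odometer}}\label{app:odometer}

For (i), report $\Gamma(N)$ up to time $N$ and $\eps_0t$ afterwards. This is valid by Lemma~\ref{lem:reflection}. By \eqref{eq:ville}, its expected overshoot is at most $\Gamma(N)+1$.

\paragraph{Construction for (ii).}
Use the length of the database to enumerate labels $(B,y)$. The \emph{block} $B$ lies in $\{S,M,R\}$, and $y$ is either a finite bit string or the symbol \emph{live}. Neighbours share their label.

Round $1$ releases $B$. If $B\ne R$, it also says whether the label is live. Round $i+1$ reads the label from its input and releases one bit. For a live label, this is a noisy parity if $i\le n_B$, and $0$ otherwise. For a string $y$, it is $y_i$, with $y$ padded by zeros. Each round after the first also carries a constant tag. The tag contains $B$ and, if $B=S$, the first output and all earlier bits.

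The process is $\eps_0$-bounded. The loss is zero on string labels. On a live label, the loss process for $t\ge1$ has the law of $(W_{\min\{t-1,n_B\}})$. Its absolute value is determined by the released bits.

Fix a level $\ell$ and put $k=\min\{n_\ell,N-1\}$.

\paragraph{Lower bound.}
Within block $B=\ell$, the reports of a level-$\ell$ odometer are functions of the released bits alone, and these functions do not depend on the label. For $\ell\in\{S,M\}$ they are constants. Let $o$ be the largest positive part of a report at times $1,\dots,N$, over all bit sequences. Each sequence is produced with certainty, and with zero loss, by some string label. Hence $\EAO_N\ge o$.

Suppose $o<\Gamma(k)-\eps_0$. By minimality of $\Gamma(k)$, the loss on the live label reaches $\Gamma(k)-\eps_0$ by time $k+1\le N$ with probability above $\delta$. This contradicts validity. Therefore
\[
E_\ell(N)\ge\Gamma(k)-\eps_0\ge\Gamma(\min\{n_\ell,N\})-2\eps_0 .
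\]

\paragraph{Upper bound.}
Report $0$ at times $0$ and $1$. From time $2$, levels $M$ and $R$ know the block. Call a block \emph{visible} if it precedes $\ell$ in the order $S,M,R$. On a visible block, the odometer knows whether the label is live, and it knows $|L^{(t-1)}|$. It reports $|L^{(t-1)}|+\eps_0$ on live labels and $0$ otherwise. This bound never fails, and its expected overshoot is at most $2+2\eps_0$ by \eqref{eq:ville}.

Every other block has $n_B\le n_\ell$. There, report $\Gamma(k)$ for $2\le t\le N$ and $\eps_0t$ afterwards. This is valid and has expected overshoot at most $\Gamma(k)+1$. If $n_\ell=0$, report $0$ there instead, which removes all dependence on $N$ and $\delta$. \qed

\begin{remark}[Growing losses]\label{rem:growing}
Theorem 3.6 of \cite{TVC} allows loss $i$ in round $i$ and takes $\delta<1/4$. In that setting, use only block $S$, with $n_S=\infty$ and noise parameter $i$ in round $i\ge2$. On the live label, no bit is flipped with probability at least $1-\sum_{i\ge2}e^{-i}>3/4$. A spec-level odometer must therefore report at least $\sum_{i=2}^Ni$ at time $N$, and a string label gives $E_S(N)\ge N(N+1)/2-1$. At the mechanism level, report $\sum_{i=2}^ti$ on the live label and $0$ otherwise. This gives $E_M(N)\le\sum_{i\ge2}2ie^{-i}<2$. The order $N^2$ is optimal, since reporting $\sum_{i\le t}i$ is always valid and overshoots by at most $N(N+1)$.
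\end{remark}

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

With $\Lambda=dP/dQ$, the difference of divergences is $\E_Q[(\Lambda+1)\log\Lambda]$. Mean-one laws on $[e^{-\eps_0},e^{\eps_0}]$ form a compact set, so $\Delta$ is attained. For $P=(\frac12,\frac12)$ and $Q=(\frac{1+y}2,\frac{1-y}2)$, the difference is $y^4/6+O(y^6)$. Thus $\Delta>0$.

\paragraph{Upper bounds.}
The odometer $|L^{(t)}|$ of \cite{Pan,TVC} never fails, and \eqref{eq:ville} bounds its expected overshoot by $2$. At level $M$, report
\[
\sum_{i\le t}\max\bigl\{\KL(M_i(x)\|M_i(x')),\ \KL(M_i(x')\|M_i(x))\bigr\}+2\eps_0\sqrt{N/\delta}
\]
for $t\le N$, and $\eps_0t$ afterwards. Under $P_x$, the process $L^{(t)}-\sum_{i\le t}\KL(M_i(x)\|M_i(x'))$ is a martingale whose increments have variance at most $\eps_0^2$. By Doob's inequality, its maximal absolute value up to $N$ has second moment at most $4N\eps_0^2$. Markov's inequality gives validity. The expected overshoot is at most $\Delta N+2\eps_0\sqrt{N/\delta}+2\eps_0\sqrt N$. The same argument applies under $x'$.

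\paragraph{Lower bound.}
Let $(P,Q)$ attain $\Delta$. Round $1$ releases a fair coin, which is the tag of every later round. Each later round samples from $P$ under $x$ and from $Q$ under $x'$. A mechanism-level report at time $N$ depends only on the coin, which is independent of the loss. Each of its two values $o$ must satisfy $P_x(L^{(N)}(x,x')>o)\le2\delta<1$. Chebyshev's inequality gives $o\ge(N-1)\KL(P\|Q)-O(\sqrt N)$. Consequently,
\[
\EAO_N\ge\E_{x'}\bigl[\mathcal O^N-L^{(N)}(x',x)\bigr]\ge(N-1)\Delta-O(\sqrt N),
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

\paragraph{Construction.}
For integers $K\ge2$, put $a_{1,K}=1/K$ and $a_{0,K}=1/\lceil K^{1-\beta}\rceil$. Both lie in $[1/K,1/2]$. For $I\in\{0,1\}$, define
\[
\nu_{I,K}=\frac{1-a_{I,K}}2\bigl(\langle0\rangle+\langle K\rangle\bigr)+a_{I,K}\langle\infty\rangle .
\]
Its masses are multiples of $1/J$, where $J=2/a_{I,K}$ is an integer. Partition $[0,1)$ into three consecutive half-open intervals with these masses, marked $0$, $K$ and $\infty$.

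Use the length of the database to enumerate labels $(I,K,k)$ with $0\le k<J$. Let $\sigma(x,c)$ be the mark of the interval containing $(c+k/J)\bmod1$. We use the countdown process whose header consists of $C$ and the label. The tag is the value of $\sigma$ computed from the header if $I=1$, and is blank if $I=0$. Neighbours share their label, so the process is $\eps_0$-bounded and $\eta=\eta'=0$ in Lemma~\ref{lem:countdown}. Assume $N\ge2$.

\paragraph{Lower bounds.}
With probability $\delta$ take $T=N$, and otherwise take $T=\min\{\sigma+1,N\}$. This is valid by Lemma~\ref{lem:countdown}(i). On every database,
\[
u_\delta(T)=\E\min\{\sigma+1,N\}\ge\frac{\min\{K,N\}}4+\frac NK\ge\frac{\sqrt N}4 .
\]
Hence $V_R\ge\sqrt N/4$.

A mechanism-level filter can release round $1$ and then follow this rule whenever the tag is not blank. On a blank tag, put $\alpha=a_{0,N}$. Continue to $N$ with probability $q=\min\{1,\delta/(1-\alpha)\}$, and otherwise stop. We have $P(\sigma<N-1)\le1-\alpha$ for every $K$: if $K\le N$ then $a_{0,K}\ge\alpha$, and if $K>N$ the probability is at most $1/2$. So this filter is valid. Its utility on blank tags is at least $N(q-\delta)/(1-\delta)\ge\delta\alpha N\ge\delta N^\beta/2$. As $\beta\le1/2$, we get $V_M=\Omega(N^\beta)$.

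\paragraph{Upper bounds.}
Let $T$ be valid. To bound $V_S$, take $T$ of level $S$ and consider labels with $I=1$. To bound $V_M$, take $T$ of level $M$ and consider labels with $I=0$. On these labels, $T$ is one and the same function of $(C,Z)$. Lemma~\ref{lem:countdown}(ii) gives $P(T'>\sigma(x,C))\le\delta$. For fixed $c$ and uniform $k$, the law of $\sigma$ is exactly $\nu_{I,K}$. Average over $k$ and write $S(j)=P(T'>j)$:
\[
(1-a_{I,K})\bigl(S(0)+S(K)\bigr)\le2\delta\qquad\text{for every }K\ge2 .
\]
If $S(2)\le\delta$, then $u_\delta(T')\le2$. Otherwise let $K$ be the largest integer with $S(K)>\delta$, so that $2\le K<N$. The last display gives $S(0)-\delta\le2\delta a_{I,K}/(1-a_{I,K})\le4\delta a_{I,K}$. Hence
\[
u_\delta(T')\le\frac{(K+1)(S(0)-\delta)}{1-\delta}\le\frac{6\delta}{1-\delta}\,Ka_{I,K}.
\]
Now $Ka_{1,K}=1$ and $Ka_{0,K}\le N^\beta$. By \eqref{eq:shift}, $V_S=O(1)$ and $V_M=O(N^\beta)$. Theorem~\ref{thm:converse} then gives $V_R=O(\sqrt N)$. \qed

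\begin{thebibliography}{WRRW23}

\bibitem[FZ21]{FZ}
V. Feldman and T. Zrnic. Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}, 2021. arXiv:2008.11193.

\bibitem[HK83]{HK}
T. P. Hill and R. P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. \emph{Trans. Amer. Math. Soc.}, 278:197--207, 1983.

\bibitem[KOV15]{KOV}
P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. \emph{ICML}, 2015.

\bibitem[LNR+17]{Ligett}
K. Ligett, S. Neel, A. Roth, B. Waggoner and Z. S. Wu. Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. \emph{NeurIPS}, 2017.

\bibitem[LT19]{LT}
J. Liu and K. Talwar. Private selection from private candidates. \emph{STOC}, 2019. arXiv:1811.07971.

\bibitem[Pan23]{Pan}
M. Pan. Actual knowledge gain as privacy loss in local privacy accounting. arXiv:2307.08159, 2023.

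\bibitem[RHL+26]{Regehr}
M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat and M. L\'ecuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.

\bibitem[RRUV16]{RRUV}
R. Rogers, A. Roth, J. Ullman and S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. \emph{NeurIPS}, 2016. arXiv:1605.08294.

\bibitem[TKRH26]{Tran}
L. Tran, A. Koskela, O. R\"ais\"a and A. Honkela. $f$-differential privacy filters: Validity and approximate solutions. arXiv:2602.06756, 2026.

\bibitem[TVC26a]{TVCfilter}
S. Taylor, P. K. Vippathalla and J. P. Coon. Realisation-level privacy filtering. arXiv:2604.08630, 2026.

\bibitem[TVC26b]{TVC}
S. Taylor, P. K. Vippathalla and J. P. Coon. An information hierarchy of privacy filters and odometers. arXiv:2611.03130, 2026.

\bibitem[WRRW23]{WRRW}
J. Whitehouse, A. Ramdas, R. Rogers and Z. S. Wu. Fully adaptive composition in differential privacy. \emph{ICML}, 2023. arXiv:2203.05481.

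\end{thebibliography}

\end{document}
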